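# A Short Proof of the Limits of Community Recovery in Hypergraphs

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ahn, Lee and Suh determined, up to a constant factor, how many noisy parities of random $d$-sets are needed to recover $n$ binary labels, where $d$ may grow with $n$. We give a short, self-contained proof of their theorem. For achievability, one injection counts the hyperedges that distinguish two labelings, and one estimate then covers every $d$. For the converse, Hölder's inequality replaces the construction of a set of independent nodes. The proof also improves the constants, and a brief supplement shows that their lower bound is the exact threshold.**

## I. Introduction

Community recovery asks for a hidden partition of $n$ individuals, given noisy measurements on small groups of them. In the generalized *Censored Block Model* (CBM), each individual holds a bit. Every group of size $d$ is sampled with probability $p$, and a sampled group reports the parity of its bits, flipped with probability $\theta$.

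For $d=2$, the threshold for exact recovery was found in [3], [4]. Ahn, Lee and Suh [1] treated all $2\le d\le n/2$. They showed, with explicit constants, that the required number of samples has order $\max\{n,\ n\log n/d\}$. Their proof rests on two technical lemmas, whose proofs are deferred to a full version. One bounds a sum of products of binomial coefficients in three ranges. The other finds a large set of nodes, no two of which share a sampled hyperedge. The converse also uses a reverse Chernoff bound and a truncation of node degrees.

We replace this machinery with two observations.

- Two labelings at distance $k\le n/2$ disagree on at least a fraction $kd/(n+2kd)$ of all parities. This follows from an injection, and it settles achievability without distinguishing ranges of $k$ or $d$.
- Recovery is obstructed by a node that sees equally many correct and corrupted measurements. The probability of such a tie is an explicit integral. Each hyperedge affects only $d$ nodes, so Hölder's inequality controls the dependence between ties.

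The remainder of this section gives the coding interpretation and discusses earlier work. Sec. II sets up the model, and Sec. III states the results. Sec. IV contains the entire proof of the main theorem. Sec. V, which that proof does not use, identifies the exact threshold. Sec. VI concludes.

### A. Connection with channel coding

As observed in [1], [3], the sampled parities form a codeword of a random linear code, and the noise is a binary symmetric channel. The two terms of the lower bound correspond to two ways in which this code can fail. Its rate may exceed the channel capacity, or some message bit may be too weakly protected.

### B. Related Work

The closest work is [1], together with its journal version [2, Thm. 3], which has the same constants. From [1] we keep the standard outline: a union bound with a Chernoff estimate for achievability, and capacity together with single-node flips for the converse.

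Counting distinguishing hyperedges amounts to bounding a normalized Krawtchouk polynomial. Harrow, Kolla and Schulman [5, Lemma 7] prove a bound $e^{-ckd/n}$ using orthogonality and the location of the roots. Lu, Wang, Zhang and Ren [6, Lemma 2] obtain $c=1/16$ from a random pairing, in which one mixed pair makes the parity unbiased. The first step of our Lemma 1 is a form of that pairing idea. The bound of [6] gives a fraction of only about $kd/(32n)$ when $kd/n$ is small, whereas the constants of [1] require $2kd/(5n)$. Our addition is the second step, a switching argument that loses nothing to first order.

In converse proofs for block models, dependence between nodes is usually handled by passing to a sparse subset of nodes [1], [7], or by a second moment computation [8]. We use a special case of Finner's inequality [9], also known in the setting of read-$k$ families [10], and we include its proof. Our estimate for ties is the classical combination of exponential tilting and Fourier inversion.

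Finally, [6, Thm. 3] shows that capacity is attained when $d=\omega(\log n)$, in a model with a fixed number of samples. Sec. V follows its division into near and far competitors, and handles the far ones by Shannon's likelihood threshold argument [12].

### C. Notations

We write $[n]=\{1,\dots,n\}$, and a *$d$-set* is a subset of $[n]$ of size $d$. The symbol $\triangle$ denotes symmetric difference. Logarithms without a subscript are natural. Entropy and mutual information are in bits, and $H(\theta)$ is the binary entropy function. Throughout,

$$M=p\binom nd,\qquad \lambda=\big(\sqrt{1-\theta}-\sqrt\theta\big)^2=1-2\sqrt{\theta(1-\theta)},\qquad C=1-H(\theta).$$

## II. Problem Formulation

### A. Sampling Model: the Generalized CBM

Fix $\theta\in[0,1/2)$. Let $p$ and $d$ depend arbitrarily on $n$, with $2\le d\le n/2$. The unknown labeling is $\mathbf X\in\{0,1\}^n$. Each $d$-set is placed in the edge set $\mathcal E$ independently with probability $p$, so $M$ is the expected number of samples. A decoder sees $\mathcal E$ and $\mathbf Y=(Y_E)_{E\in\mathcal E}$, where

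$$Y_E=Z_E\oplus\bigoplus_{i\in E}X_i$$

and the $Z_E$ are independent Bernoulli$(\theta)$ variables.

For each $d$-set $E$, define

$$W_E=\begin{cases}0,&E\notin\mathcal E,\\ +1,&E\in\mathcal E\text{ and }Z_E=0,\\ -1,&E\in\mathcal E\text{ and }Z_E=1.\end{cases}$$

These variables are i.i.d., their law does not depend on $\mathbf X$, and

$$\mathbb E\,z^{W_E}=1-p+p(1-\theta)z+p\theta z^{-1}.\tag{1}$$

Let $V(\mathbf x)$ be the number of measurements that disagree with the parities of a candidate $\mathbf x$. Given $\mathcal E$, the likelihood of $\mathbf x$ is $\theta^{V(\mathbf x)}(1-\theta)^{|\mathcal E|-V(\mathbf x)}$, with $0^0=1$. Let $\mathbf X^S$ be $\mathbf X$ with the bits in $S\subseteq[n]$ flipped. Then

$$D_S:=V(\mathbf X^S)-V(\mathbf X)=\sum_{E:\ |E\cap S|\text{ odd}}W_E.\tag{2}$$

### B. Our Goals

For even $d$, complementary labelings have the same parities and cannot be told apart. We therefore define the *class* of $\mathbf x$ to be $\{\mathbf x\}$ for odd $d$ and $\{\mathbf x,\mathbf x\oplus\mathbf 1\}$ for even $d$.

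**Definition 1** (Error probability)**.** Minimizing over all decoders $\psi$, let

$$P_e=\min_\psi\max_{\mathbf X}\Pr\big[\psi(\mathcal E,\mathbf Y)\text{ is not in the class of }\mathbf X\big].$$

We want to know for which $M$ this probability tends to zero.

## III. Main Results

**Theorem 1.** *Fix $\epsilon>0$, and let $2\le d\le n/2$.*

*(i) We have $P_e\le \dfrac{2}{n^\epsilon-1}+2^{-\epsilon n}=O(n^{-\epsilon})$ if*

$$M\ge\frac{1+\epsilon}{\lambda}\left(\frac{n\log n}{d}+2n\log2\right).\tag{3}$$

*(ii) We have $\liminf_{n\to\infty}P_e\ge\min\{\epsilon,1/2\}$ if*

$$M\le(1-\epsilon)\max\left\{\frac{n\log n}{\lambda d},\ \frac nC\right\}.\tag{4}$$

This contains Theorem 1 of [1]. That theorem asserts $P_e\not\to0$ under (4), and $P_e=O(n^{-\epsilon})$ under

$$M\ge\frac52\cdot\frac{1+\epsilon}{\lambda}\max\left\{\frac{n\log n}{d},\ 2n\log 2\right\}.$$

The latter condition implies (3), because $a+b\le2\max\{a,b\}$.

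When $d=o(\log n)$, the second term of (3) is negligible. The sharp threshold stated in [1] for constant $d$ therefore holds throughout this range.

**Corollary 1.** *Let $d=o(\log n)$ and fix $\epsilon>0$. Then $P_e\to0$ if $M\ge(1+\epsilon)\frac{n\log n}{\lambda d}$, and $P_e\not\to0$ if $M\le(1-\epsilon)\frac{n\log n}{\lambda d}$.*

Sec. V shows that (4) is sharp for all other $d$ as well.

## IV. Proof of the main theorem

### A. Achievability

We decode by choosing any minimizer of $V$. By (2), an error requires $D_S\le0$ for some nonempty $S$, with $S\ne[n]$ if $d$ is even.

Let $q_S$ be the fraction of $d$-sets that meet $S$ in an odd number of nodes, so that (2) has $q_S\binom nd$ terms. For $0<z\le1$, Markov's inequality gives $\Pr(D_S\le0)\le\mathbb E\,z^{D_S}$. As $z\downarrow\sqrt{\theta/(1-\theta)}$, the right side of (1) tends to $1-p\lambda$. Hence

$$\Pr(D_S\le0)\le(1-p\lambda)^{q_S\binom nd}\le e^{-\lambda Mq_S}.\tag{5}$$

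**Lemma 1.** *Let $S\subseteq[n]$ and $k=\min\{|S|,\,n-|S|\}$. Then both $q_S$ and $1-q_S$ are at least $\dfrac{kd}{n+2kd}$.*

*Proof.* Fix a list of $k$ disjoint pairs of nodes, each with one node in $S$ and one outside $S$. A set *splits* a pair if it contains exactly one of its two nodes. Let $\mathcal A$ be the family of $d$-sets that split no listed pair, and let $\mathcal B$ be the family of all other $d$-sets.

Exchanging the two nodes of the first split pair is an involution of $\mathcal B$ that changes the parity of $|E\cap S|$. So each parity occurs for exactly half of $\mathcal B$. It now suffices to prove

$$2kd\,|\mathcal A|\le n\,|\mathcal B|,\tag{6}$$

since this says that $|\mathcal B|/\binom nd\ge 2kd/(n+2kd)$.

Consider the triples $(E,u,v)$ in which $E\in\mathcal A$, the node $u$ belongs to a listed pair, and $v$ is any node such that $E$ splits $\{u,v\}$. Given $E$, there are $2k$ choices of $u$, and then either $d$ or $n-d\ge d$ choices of $v$. So there are at least $2kd|\mathcal A|$ triples.

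Map such a triple to $(E',v)$, where $E'$ is the $d$-set $E\triangle\{u,v\}$. The node $v$ is not the partner of $u$, because $E\in\mathcal A$. Hence $E'$ splits the listed pair of $u$, so $E'\in\mathcal B$. Any other listed pair split by $E'$ contains $v$.

The triple can thus be recovered from $(E',v)$. Take the unique listed pair that is split by $E'$ and avoids $v$. Then $u$ is the member of this pair for which $E'$ splits $\{u,v\}$, and $E=E'\triangle\{u,v\}$. So the map is an injection into $\mathcal B\times[n]$, which proves (6). ∎

Suppose that $k\ge1$. By Lemma 1 and (3),

$$\lambda Mq_S\ \ge\ (1+\epsilon)\,\frac{n\cdot(k\log n)+2kd\cdot(n\log2)}{n+2kd}\ \ge\ (1+\epsilon)\min\{k\log n,\ n\log 2\},$$

because the fraction is a weighted average of $k\log n$ and $n\log2$. By (5),

$$\Pr(D_S\le0)\le n^{-(1+\epsilon)k}+2^{-(1+\epsilon)n}.$$

The only other competitor is $S=[n]$ for odd $d$. There $q_S=1$, so (5) is at most $2^{-(1+\epsilon)n}$. There are at most $2n^k$ sets with a given $k$, and $2^n$ sets in all. The union bound gives

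$$P_e\le2\sum_{k\ge1}n^{-\epsilon k}+2^{-\epsilon n}=\frac2{n^\epsilon-1}+2^{-\epsilon n}.$$

This proves (i).

### B. Converse

We may assume that $\epsilon<1$. The worst-case error of a decoder is at least its average error, so we take $\mathbf X$ uniformly at random. For each $n$, we argue according to which term attains the maximum in (4).

**The term $n/C$.** Here $MC\le(1-\epsilon)n$. Since $\mathcal E$ is independent of $\mathbf X$,

$$I(\mathbf X;\mathcal E,\mathbf Y)=H(\mathbf Y\mid\mathcal E)-H(\mathbf Y\mid\mathbf X,\mathcal E)\le M-MH(\theta)=MC.$$

The class of $\mathbf X$ is uniform on at least $2^{n-1}$ values. Fano's inequality [11] therefore gives

$$P_e\ge1-\frac{MC+1}{n-1}\ge\epsilon-o(1).$$

**The term $n\log n/(\lambda d)$.** Here $d\le(C/\lambda)\log n$. Each node lies in $N=\binom{n-1}{d-1}=\frac dn\binom nd$ of the $d$-sets, and (4) reads

$$p\lambda N\le(1-\epsilon)\log n.\tag{7}$$

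Since $N\ge n-1$, we have $p=o(1)$.

Call node $i$ *tied* if $D_{\{i\}}=0$. In that event, the classes of $\mathbf X$ and $\mathbf X^{\{i\}}$ are distinct and have the same posterior probability. So if a decoder succeeds while some node is tied, the class it outputs has posterior probability at most $1/2$. Conditioning on the observations shows that the probability of outputting such a class and being correct is at most $1/2$. Thus

$$P_e\ge\tfrac12-\Pr(\text{no node is tied}).\tag{8}$$

Let $\beta$ be the probability that a given node is tied. By (1), it is the constant term of $(1-p+az+bz^{-1})^N$, where $a=p(1-\theta)$ and $b=p\theta$. This constant term depends on $a$ and $b$ only through $ab$, so we may replace both by $\sqrt{ab}=p(1-\lambda)/2$. Averaging over $z=e^{\mathrm it}$ gives

$$\beta=\frac1\pi\int_0^\pi\big(1-p+p(1-\lambda)\cos t\big)^N\,\mathrm dt.$$

Once $p\le1/2$, the expression in parentheses is nonnegative. Keep only the range $t\le\sqrt{\epsilon\lambda}$, and use $\cos t\ge1-t^2/2$. For large $n$,

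$$\beta\ \ge\ \frac{\sqrt{\epsilon\lambda}}{\pi}\Big(1-\big(1+\tfrac\epsilon2\big)p\lambda\Big)^N\ \ge\ \frac{\sqrt{\epsilon\lambda}}{\pi}\,e^{-(1+\epsilon)p\lambda N}\ \ge\ \frac{\sqrt{\epsilon\lambda}}{\pi}\,n^{-1+\epsilon^2}.\tag{9}$$

The second inequality uses $p=o(1)$, and the third uses (7). It remains to pass from one node to all nodes.

**Lemma 2** (a case of Finner's inequality [9])**.** *For each $i\in[n]$, let $f_i\ge0$ be a function of $(W_E)_{E\ni i}$. Then*

$$\mathbb E\prod_{i=1}^n f_i^{1/d}\le\prod_{i=1}^n(\mathbb Ef_i)^{1/d}.$$

*Proof.* Fix a $d$-set $E$, and let $\mathbb E_E$ denote averaging over $W_E$ alone. Only the $d$ functions with $i\in E$ depend on $W_E$. Hölder's inequality with $d$ equal exponents therefore gives $\mathbb E_E\prod_i f_i^{1/d}\le\prod_i(\mathbb E_Ef_i)^{1/d}$. The functions $\mathbb E_Ef_i$ again satisfy the hypothesis. Repeating this step for every $d$-set proves the lemma. ∎

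Let $f_i$ be the indicator that node $i$ is not tied. By Lemma 2, (9) and $d=O(\log n)$,

$$\Pr(\text{no node is tied})\le(1-\beta)^{n/d}\le e^{-n\beta/d}\le\exp\!\big(-\Omega(n^{\epsilon^2}/\log n)\big).$$

So (8) gives $P_e\ge1/2-o(1)$. In both cases the $o(1)$ term depends only on $n$, $\epsilon$ and $\theta$. This proves (ii) and completes the proof of Theorem 1. ∎

## V. The Exact Threshold

The noiseless simulations in [1, Sec. V] show a transition near $M=\max\{n,\ n\log n/d\}$. Lemma 1 is accurate enough to prove this, at every noise level.

**Theorem 2.** *Fix $\epsilon>0$, and let $2\le d\le n/2$. Then $P_e\to0$ if*

$$M\ge(1+\epsilon)\max\left\{\frac{n\log n}{\lambda d},\ \frac nC\right\}.$$

*Proof.* Corollary 1 covers those $n$ for which $d\le\sqrt{\log n}$. We may therefore assume that $\eta:=d^{-1/2}\to0$. We use the decoder and notation of Sec. IV-A. For odd $d$, the set $S=[n]$ contributes at most $e^{-\lambda M}=o(1)$.

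*Sets with $1\le k\le\eta n$.* Since $n=O(M)$ and $\eta\log(e/\eta)\to0$, for large $n$ we have

$$\Big(\frac nd+2k\Big)\log\frac{en}k\ \le\ \frac{n\log(en)}d+2\eta n\log\frac e\eta\ \le\ \frac{\lambda M}{1+\epsilon/2}.$$

Lemma 1 and (5) then give $\Pr(D_S\le0)\le(en/k)^{-(1+\epsilon/2)k}$. There are at most $2(en/k)^k$ sets with a given $k$. Their total contribution is at most $2\sum_{k\ge1}(\eta/e)^{\epsilon k/2}=o(1)$.

*Sets with $k>\eta n$.* Here Lemma 1 gives $|1-2q_S|\le n/(n+2kd)\le\eta$. Let $R(\mathbf x)$ be $2^{|\mathcal E|}$ times the likelihood of $\mathbf x$. Then $D_S\le0$ implies $R(\mathbf X^S)\ge R(\mathbf X)$. Put $T=2^{MC/(1+\epsilon/2)}$.

The variable $\log_2R(\mathbf X)$ is a sum of independent terms, one for each $d$-set. It has mean $MC$ and variance $O(M)$. By Chebyshev's inequality, $R(\mathbf X)\ge T$ with probability $1-o(1)$. On the other hand, independence gives

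$$\mathbb E\,R(\mathbf X^S)=\prod_{E}\Big(1+p(1-2\theta)^2(-1)^{|E\cap S|}\Big)\le e^{M(1-2\theta)^2(1-2q_S)}\le e^{\eta M},$$

where the product is over all $d$-sets. By Markov's inequality and the union bound, the probability that $R(\mathbf X^S)\ge T$ for some such $S$ is at most $2^ne^{\eta M}/T$. This tends to zero, because $n\le MC/(1+\epsilon)$ and $\eta\to0$. ∎

## VI. Conclusion

The theorem of Ahn, Lee and Suh follows from one injection, one integral, and the inequalities of Markov, Hölder and Fano. The argument covers even and odd $d$, includes the noiseless case, and does not require $d$ to be monotone in $n$. Together with Sec. V, it places the threshold for exact recovery at

$$p\binom nd=\max\left\{\frac{n\log n}{d\,(\sqrt{1-\theta}-\sqrt\theta)^2},\ \frac n{1-H(\theta)}\right\}$$

for all $2\le d\le n/2$.
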